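\documentclass[preprint]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A short proof of the necessary condition for symmetric mutual reinforcement learning equilibrium in repeated prisoners' dilemma game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Ueda's necessary condition on deterministic memory-two strategies that form symmetric mutual reinforcement learning equilibria in the repeated prisoners' dilemma game.
One pair of opposite inequalities shows that the oldest remembered round cannot decide whether the two players act alike, and both parts of the condition are read off from this fact.
The proof needs no auxiliary proposition, and it works for all payoffs and all lengths of memory.
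We also give brief proofs of Ueda's results on three examples and on longer memory, and remove an unnecessary hypothesis from one of them.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
In the prisoners' dilemma, two agents who each take their dominant action end up worse off than if both had cooperated \cite{RapCha1965}.
Repetition can make cooperation rational, because a defection can be punished later \cite{MaiSam2006}.
Punishment requires memory, and so the effect of limited memory has been studied both in economics \cite{BCS2009,BMM2013} and in evolutionary game theory \cite{HMCN2017}.

A related line of research asks which strategies persist when agents use reinforcement learning \cite{SutBar2018}.
Usui and Ueda let two players take turns in learning the optimal memory-one strategy against each other, and showed that the only deterministic symmetric equilibria are All-$D$, Grim and Win-Stay Lose-Shift (WSLS) \cite{UsuUed2021}.
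The memory-one problem has since been treated for other two-action games \cite{MeyJan2022,Kom2026}.

For memory two, where there are $2^{16}$ deterministic strategies, Ueda obtained a necessary condition for symmetric equilibrium \cite[Theorem 1]{Ued2023}.
His proof, the only one we know of, has four stages.
It shows that equal entries in a row of a strategy matrix are inherited by the optimal response, lists four possible relations between the level sets of the two players' rows, reduces the four relations to two, and then derives the two parts of the condition by separate arguments on these sets.

In this paper, we replace the four stages by a single step.
Instead of describing each player's response to the other, we look only at the product of their actions, written as signs.
If this product depended on the oldest remembered round, some player would strictly prefer each of two outcomes to the other.

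The ingredients are not new.
That the oldest round matters to a player only through the opponent's action is the observation behind Proposition 1 of Ref.~\cite{Ued2023}, and similar reasoning is used for sequential games in Ref.~\cite{BMM2013}.
Absorbing continuation values into a one-shot game is a textbook device \cite[Chapter 2]{MaiSam2006}.
That players with short memory can confuse a unilateral deviation with prescribed play is a theme of Ref.~\cite{BCS2009}.
Our contribution is to recognize the whole condition as the constancy of one sign, and to prove this directly.

Section \ref{sec:model} fixes the model, and Section \ref{sec:symmetric} contains the entire proof of the necessary condition.
Sections \ref{sec:example} and \ref{sec:longer}, which that proof does not use, recover the remaining theorems of Ref.~\cite{Ued2023}.
We conclude in Section \ref{sec:conclusion}.

\section{Model}
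\label{sec:model}
We use the model of Ref.~\cite{Ued2023}, writing cooperation as $C=+1$ and defection as $D=-1$.
The opponent of player $a\in\{1,2\}$ is denoted by $-a$.
An action profile is a pair $s=(s_1,s_2)\in\Omega:=\{C,D\}^2$, and $\pi s:=(s_2,s_1)$.
We abbreviate $(C,D)$ to $CD$, and so on.
At $CC$, $CD$, $DC$, $DD$ the payoff $r_1$ equals $R$, $S$, $T$, $P$, and $r_2(s)=r_1(\pi s)$, where $T>R>P>S$ and $2R>T+S$.
Future payoffs are discounted by $\gamma\in[0,1)$.

With memory $n$, a state is a pair $(u,v)$, where $u\in\Omega^{n-1}$ lists the last $n-1$ profiles, newest first, and $v\in\Omega$ is the profile before them.
When $s$ is played, the state becomes $(s,u)$.
A deterministic strategy of player $a$ assigns an action $f_a(u,v)$ to each state, and $f(u,v):=(f_1(u,v),f_2(u,v))$ is the prescribed profile.

The optimal action-value function $Q_a$ against $f_{-a}$ is the solution of the Bellman optimality equation
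\begin{equation}
 Q_a(s_a,u,v)=r_a(s)+\gamma\max_{\sigma}Q_a(\sigma,s,u)
 \qquad\text{whenever } s_{-a}=f_{-a}(u,v).
 \label{eq:bellman}
\end{equation}
The solution exists and is unique, since the right-hand side defines a contraction in the maximum norm.
We denote this right-hand side by $W_a(s,u)$.

In Ref.~\cite{Ued2023}, the support of the optimal strategy is the set of all maximizers of $Q_a$.
A deterministic strategy $f_a$ is therefore \emph{optimal} against $f_{-a}$ iff
\begin{equation}
 Q_a\bigl(f_a(u,v),u,v\bigr)>Q_a\bigl(-f_a(u,v),u,v\bigr)
 \qquad\text{for all } (u,v);
 \label{eq:optimal}
\end{equation}
see Eqs.~(6) and (15) there.

\section{Symmetric equilibrium}
\label{sec:symmetric}
We take $n=2$ unless stated otherwise, and begin by recalling the equilibrium concept.

\begin{definition}
A pair $(f_1,f_2)$ is a \emph{mutual reinforcement learning equilibrium} iff each strategy is optimal against the other.
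It is \emph{symmetric} iff, in addition, $f_{-a}(u,v)=f_a(\pi u,\pi v)$ for all $a$, $u$ and $v$.
\end{definition}

The main theorem is the following.

\begin{theorem}[Ueda]
\label{th:main}
In a symmetric mutual reinforcement learning equilibrium of deterministic memory-two strategies, the following hold for each player $a$.
\begin{enumerate}
 \item[(a)] If $u\in\{CC,DD\}$, then $f_a(u,CD)=f_a(u,DC)$.
 \item[(b)] If $u\in\{CD,DC\}$, then either $f_a(\pi u,\pi v)=f_a(u,v)$ for all $v$, or $f_a(\pi u,\pi v)=-f_a(u,v)$ for all $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix any $u$.
Suppose that the two actions are equal in $s=f(u,v)$ and unequal in $s'=f(u,v')$.
Then $s$ and $s'$ differ in the action of exactly one player $b$, who is thus choosing between $s$ and $s'$ in both states.
Eq.~(\ref{eq:optimal}) reads $W_b(s,u)>W_b(s',u)$ at $(u,v)$ and $W_b(s',u)>W_b(s,u)$ at $(u,v')$, a contradiction.
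Hence the sign
\begin{equation}
 f_a(u,v)\,f_{-a}(u,v)=f_a(u,v)\,f_a(\pi u,\pi v)
 \label{eq:sign}
\end{equation}
does not depend on $v$, which is (b).
If $\pi u=u$, then $v=CC$ shows that the sign is $+1$, and $v=CD$ gives (a).
\end{proof}

This is exactly Theorem 1 of Ref.~\cite{Ued2023} in a different notation.
The probability of cooperation used there is $T_a(C|u,v)=(1+f_a(u,v))/2$, so (a) is Eq.~(17) of that paper.
The sets used there are, for $x\in\{0,1\}$,
\begin{align*}
 N_x^{(a)}(\pi u)&=\{\pi v \mid f_a(\pi u,\pi v)=2x-1\},\\
 \tilde N_x^{(a)}(u)&=\{\pi v \mid f_a(u,v)=2x-1\}.
\end{align*}
The alternatives in (b) thus say that $N_x^{(a)}(\pi u)=\tilde N_x^{(a)}(u)$ for all $x$, or $N_x^{(a)}(\pi u)=\tilde N_{1-x}^{(a)}(u)$ for all $x$.
These are Eqs.~(18) and (19) of that paper.

We remark that the proof uses neither the values of the payoffs nor the length of $u$.
For every $n\geq1$, with $\pi$ acting on each profile in $u$, the sign (\ref{eq:sign}) is independent of $v$, and it equals $+1$ when $\pi u=u$.
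For $n=1$ the list $u$ is empty and we obtain $f_a(CD)=f_a(DC)$, which Komatsu proved for the harmony game by comparing action values at different states \cite[Lemma 2]{Kom2026}.

\section{Examples of symmetric equilibrium}
\label{sec:example}
We verify the examples with the standard one-shot deviation principle: $f_a$ is optimal against $f_{-a}$ iff, in every state, deviating once and then returning to $f_a$ strictly lowers the discounted payoff of player $a$.
A proof is included in \ref{app:oneshot}.
We call the profiles $CC$ and $DD$ \emph{matched}.

\subsection{Delayed Grim, delayed WSLS and All-or-None strategies}
In the state $(u,v)$, delayed Grim cooperates iff $v=CC$, and delayed WSLS cooperates iff $v$ is matched \cite{Ued2023}.
The All-or-None strategy $AON_2$, whose subgame perfection was studied by Hilbe et al.~\cite{HMCN2017}, cooperates iff both $u$ and $v$ are matched.

\begin{theorem}
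\label{th:examples}
Each of these strategies forms a symmetric mutual reinforcement learning equilibrium iff $\kappa(R-P)>T-R$, where $\kappa=\gamma^2/(1-\gamma^2)$ for delayed Grim, $\kappa=\gamma^2$ for delayed WSLS, and $\kappa=\gamma+\gamma^2$ for $AON_2$.
\end{theorem}

\begin{proof}
The three rules are invariant under $\pi$, so $f_1=f_2$ and every round without a deviation is matched.
Let one player deviate in round $0$ only, which makes that round unmatched.
The later rounds change as follows.
\begin{itemize}
 \item Under delayed Grim, rounds $2,4,6,\dots$ are $DD$ instead of repeating the profile prescribed in round $0$. Odd rounds do not change.
 \item Under delayed WSLS, round $2$ is $DD$ instead of $CC$. No other round changes.
 \item Under $AON_2$, rounds $1$ and $2$ are $DD$, and no other round changes. If $C$ was prescribed in round $0$, both would have been $CC$.
\end{itemize}
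In no case does a later payoff increase.
A deviation from $D$ loses $P-S>0$ at once, and is therefore strictly worse.
A deviation from $C$ gains $T-R$ at once and loses exactly $\kappa(R-P)$ afterwards.
\end{proof}

Solving for $\gamma$, the three conditions become
\begin{equation}
 \gamma>\sqrt{\frac{T-R}{T-P}},\quad
 \gamma>\sqrt{\frac{T-R}{R-P}},\quad
 \gamma>\frac12\left(\sqrt{\frac{4T-3R-P}{R-P}}-1\right).
\end{equation}
This proves Theorems 2--4 of Ref.~\cite{Ued2023}.
It also shows that the further conditions involving $S$, which are assumed there for $AON_2$, can be dropped.

\subsection{A turn-taking strategy}
The three strategies above satisfy the first alternative of Theorem \ref{th:main}(b).
To see that the second one also occurs, we use the familiar idea of cooperating in turn:
\begin{equation}
 f(u,v)=
 \begin{cases}
  DD & \text{if $u$ is matched},\\
  u & \text{if $u$ is unmatched and $v$ is matched},\\
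  \pi u & \text{if both are unmatched}.
 \end{cases}
 \label{eq:turn}
\end{equation}
Here the sign (\ref{eq:sign}) is $-1$ for $u\in\{CD,DC\}$.

\begin{theorem}
\label{th:turn}
Let $A:=\{S-P+\gamma(T-P)\}/(1-\gamma^2)$.
If $A>0$ and $\gamma A<P-S$, then the pair (\ref{eq:turn}) is a symmetric mutual reinforcement learning equilibrium.
\end{theorem}

\begin{proof}
Symmetry follows from $f(\pi u,\pi v)=\pi f(u,v)$.
Subtracting a constant from all payoffs, we may assume $P=0$, so that the payoff after a matched round is $0$ forever.
If $u$ is unmatched, play alternates between $CD$ and $DC$.
The player who is to cooperate obtains $A$, against $0$ by deviating, and the other obtains $T+\gamma A$, against $R$ by deviating.
If $u$ is matched, conforming yields $0$.
A deviator has to cooperate again in the next round, and obtains $S+\gamma A<0$.
\end{proof}

For instance, the hypotheses hold for $(T,R,P,S)=(5,3,1,0)$ and $\gamma=1/2$, where $A=4/3$.

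\section{Optimality in longer memory}
\label{sec:longer}
Theorem 5 of Ref.~\cite{Ued2023} is a form of the known principle that nothing is gained by remembering more than the opponent \cite{PreDys2012,LNZ2020}.
It allows a stochastic opponent.
In that case the right-hand side of Eq.~(\ref{eq:bellman}) is averaged over $s_{-a}$, and it still defines a contraction.

\begin{theorem}[Ueda]
\label{th:longer}
Let $n>n'$.
Against a memory-$n'$ strategy, reinforcement learning with memory $n$ and with memory $n'$ yield the same optimal actions after every history.
In particular, an equilibrium for memory $n'$ remains one for memory $n$.
\end{theorem}

\begin{proof}
Regard the solution of the memory-$n'$ Bellman optimality equation as a function of $n$ rounds which ignores the oldest $n-n'$.
The opponent ignores these rounds too, so this function solves the memory-$n$ equation.
By uniqueness the two optimal action-value functions coincide, and so do their maximizers.
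\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We showed that Ueda's necessary condition expresses one fact, namely that the oldest remembered round cannot decide whether the players act alike, and that this fact follows from two instances of the definition of optimality (Theorem \ref{th:main}).
We also found the exact range of discount factors for his three examples (Theorem \ref{th:examples}), showed that both alternatives in the condition are realized (Theorem \ref{th:turn}), and derived his result on longer memory from uniqueness (Theorem \ref{th:longer}).

Because the necessary condition does not involve the payoffs, it cannot determine which strategies are equilibria of a given game.
We have not attempted that classification here.

\appendix
\section{Derivation of the one-shot deviation principle}
\label{app:oneshot}
Let $\hat Q_a(\sigma,u,v)$ be the discounted payoff against $f_{-a}$ from playing $\sigma$ in the state $(u,v)$ and following $f_a$ afterwards.
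It solves the equation obtained from Eq.~(\ref{eq:bellman}) by replacing the maximum with the value at $\sigma=f_a(s,u)$.
By contraction, it is the only solution.
A function which satisfies the inequalities (\ref{eq:optimal}) solves one of the two equations iff it solves the other.
Hence, if either $Q_a$ or $\hat Q_a$ satisfies these inequalities, then $Q_a=\hat Q_a$ and both do.
For $\hat Q_a$, they say that every one-shot deviation is strictly worse.

\end{document}
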